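# Simulator-Based Optimal Switching: A Superpolynomial Barrier with Four Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal switching over $T$ dates, where a controller moves among $m$ regimes and pays costs driven by an uncontrolled Markov chain that is accessible through a simulator. Optimal stopping, the simplest such problem, can be solved to any fixed accuracy with polynomially many simulator calls, whatever the size of the state space. We show that this guarantee does not extend to switching. With four regimes, every algorithm needs $T^{\Omega(\log T)}$ calls to decide whether the optimal cost is zero or at least $\sqrt T$. The exponent grows faster than any polynomial in $m$, and logarithmically many regimes rule out quasi-polynomial algorithms. The bounds also hold for online planners. They are unconditional and allow the simulator to be called at any state.

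## 1. Introduction

Many sequential decision problems combine a small controlled component with a large uncontrolled one. A power plant, for example, has a few operating modes, while its profit depends on prices and weather that it cannot influence. Such problems are known as optimal switching in stochastic control [5], and as Markov decision processes (MDPs) with exogenous inputs in reinforcement learning [12]. The uncontrolled process is often easy to simulate but too large to enumerate, so one seeks algorithms whose cost is independent of its state space.

For general MDPs, sparse sampling [8] achieves this independence at a cost exponential in the horizon. The accompanying lower bound hides a reward in a tree with exponentially many *controlled* states. Multilevel methods are polynomial in the inverse accuracy when the nesting depth [13] or the discount factor [1] is fixed, but their guarantees are not polynomial in the horizon. Other methods exploit exogenous structure directly. The results of [7] require the exogenous component to be irrelevant to the rewards and the controlled dynamics. The guarantee of [12] includes a hindsight bias that more samples do not remove.

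Optimal stopping is a notable exception. For payoffs in $[0,1]$ and an arbitrary underlying process, Chen and Goldberg [6] attain additive error $\eta$ with $\exp(O(\eta^{-2}))\,T^{O(1/\eta)}$ simulated paths. They name the extension to wider classes of control problems as a direction for future work. This leads to a basic question: *if the controller has only a bounded number of states, is fixed accuracy attainable with polynomially many calls in the horizon?* We know of no earlier superpolynomial lower bound in this setting.

We answer the question in the negative and make three contributions. First, four regimes force $T^{\Omega(\log T)}$ calls. More generally, accuracy $\varepsilon$ per date requires $\exp(\Omega(\log^2(1/\varepsilon)))$ calls whenever $T\ge1/\varepsilon$.

Second, the difficulty grows rapidly with the number of regimes. No bound of the form $\exp(\mathrm{poly}(m,\log T))$ is possible, even at fixed accuracy.

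Third, the same barrier applies to acting. A planner with fewer calls incurs a large cost on some instance whose optimal cost is zero.

The construction draws on two classical ideas. One is secret sharing [10], which Mossel and Peres [9] applied recursively on a tree to hide the root from small sets of leaves. The other is the tribes function of Ben-Or and Linial [3], which is noise sensitive [2] and can amplify small differences with bounded memory [4]. Our task is to realize these effects with few regimes, against a controller who knows every secret and may deviate adaptively.

Section 2 gives the model. Section 3 reduces the lower bound to the design of a component that we call a relay, and Section 4 constructs the relays. Section 5 states the main results, and Section 6 discusses their scope. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Optimal Switching

Let $X_0,\dots,X_T$ be a Markov chain on a finite set, with kernels $P_t$ and a fixed initial state. The controller has $m$ regimes and starts in a fixed regime $I_0$. At date $t=1,\dots,T$, it observes $X_t$, chooses a regime $I_t$, and pays $c_t(X_t,I_{t-1},I_t)\in[0,1]$. Its choices do not affect the chain. The optimal cost is
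$$
J^*=\min_\pi\ \mathbb E^\pi\sum_{t=1}^T c_t(X_t,I_{t-1},I_t),
$$
where policies may be randomized and history dependent.

### 2.2. Simulator Access and Query Complexity

An algorithm knows everything except the kernels. A *call* at any pair $(t,x)$ returns an independent draw from $P_t(\cdot\mid x)$. Computation is unrestricted.

Let $Q(m,T,\varepsilon)$ be the smallest call budget with which some algorithm distinguishes
$$
J^*=0\qquad\text{from}\qquad J^*\ge\varepsilon T
$$
with probability at least $2/3$, on every instance that satisfies one of these conditions. Estimating $J^*$ within $\varepsilon T/3$ solves this problem. Thus $\varepsilon=1/T$ corresponds to fixed additive accuracy. Logarithms are in base two unless indicated otherwise, and $a_+=\max\{a,0\}$.

## 3. Hard Instance Construction

In this section, we introduce a short switching problem that passes a hidden bit from its beginning to its end. The controller's regime can track this bit, although the bit is hard to learn by simulation.

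### 3.1. Relays

**Definition 3.1 (Relay).** A relay of length $L$ and width $w$ consists of the following.

1. Noise $\omega=(\omega_1,\dots,\omega_L)$ with independent coordinates, each uniform on a finite set. A date is *silent* if its set is a singleton.
2. Regime sets $\Sigma_0,\dots,\Sigma_L$ of size at most $w$, with $\Sigma_0=\Sigma_L=\{0,1\}$. Each $i\in\Sigma_{t-1}$ has a nonempty set of *legal* successors in $\Sigma_t$, determined by $(t,i,\omega_1,\dots,\omega_t)$.
3. A random *table* $\theta$ with finitely many values, and a *label* $Y=Y_\theta(s,\omega)\in\{0,1\}$ for each *input* $s\in\{0,1\}$.

A legal policy makes only legal moves and does not see future noise. It may know $\theta$ and $s$. We write $Z$ for its exit regime.

Each relay has a set $B$ of mismatched (regime, bit) pairs. The relay is *one-sided* if $B=\{(0,1)\}$ and *two-sided* if $B=\{(0,1),(1,0)\}$.

**Definition 3.2 (Gap).** A relay has gap $\gamma$ if the following hold for every fixed table $\theta$, input $s$ and entry regime $i$.

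1. If $(i,s)\notin B$, some legal policy ensures $(Z,Y)\notin B$.
2. If $(i,s)\in B$, every legal policy satisfies $\mathbb P((Z,Y)\in B)\ge\gamma$.
3. In the two-sided case, $Y$ is a fair bit, and so is $Z$ under every legal policy.

**Definition 3.3 (Leakage).** A relay has leakage $\beta$ if there is a randomized *emulator*, which answers queries $\omega$ and may choose to read $s$, with the following properties. For each $s$ and each adaptive randomized questioner making a bounded random number $n$ of queries:

1. The transcript has the same law as when all queries are answered by $Y_\theta(s,\cdot)$ for a single random $\theta$.
2. $\mathbb P(\text{the emulator reads }s)\le\beta\,\mathbb E(n-1)_+$.

The first query is free in this definition. This matters because one trajectory will pass through many copies of a relay, and almost all of them will be visited for the first time.

Our basic relay $G_0$ has length two and width four. On a silent first date, the controller keeps its entry bit $i$ and chooses a bit $e$. The second date reveals independent fair bits $(u_0,u_1)$, and the controller must exit in $Z=e\oplus u_i$. The table is a fair bit $a$, and the label is $Y=a\oplus u_s$.

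**Lemma 3.1.** *$G_0$ is a two-sided relay with gap $1/2$ and leakage $1$.*

To *chain* two relays with the same set $B$, we run them in succession. The exit regime and label of the first become the entry regime and input of the second. The second relay receives an independent table for every value of the noise of the first.

**Lemma 3.2 (Chaining).** *Under chaining, lengths add, the width is the larger of the two widths, gaps multiply, and leakages multiply.*

### 3.2. From Relays to Switching Problems

We obtain hard instances by playing a relay repeatedly and charging for each mismatch.

**Lemma 3.3 (Reduction).** *Suppose a relay has length $L$, width at most $m$, gap $\gamma$ and leakage $\beta$, and that*
$$
2(L+2)/\gamma\le1/\varepsilon\le T. \tag{1}
$$
*Then $Q(m,T,\varepsilon)\ge1/(3\beta)$. Moreover, for every online planner making at most $q$ calls during an episode, there is an instance with $J^*=0$ on which it pays at least $\varepsilon T/2$ with probability at least $1-e^{-\varepsilon T/8}-\beta q$.*

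## 4. Overcoming the Gap and Leakage Tradeoff

Chaining $D$ copies of a relay gives a lower bound of order $\beta^{-D}$ at accuracy roughly $\gamma^D$. For any fixed relay, this is only polynomial. In this section, we first reduce the leakage while keeping the gap and the width constant. We then show how to restore a gap that chaining has made small.

### 4.1. Password Rounds

Fix a two-sided relay $G$ and integers $\ell\ge1$ and $k\ge2$. The noise of a *round* has three consecutive parts:

- a *head*, consisting of the noise of $\ell$ copies of $G$;
- a *tail* of $k$ fair bits;
- a fair *closing bit* $\kappa$.

Silent dates may be inserted anywhere. In a sequence of rounds, each copy of $G$ has an independent table for every value of all the noise preceding it. Likewise, each tail has an independent uniform *password* in $\{0,1\}^k$ for every value of all the noise preceding it. These tables and passwords together form the table of the sequence.

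Given input $s$, a round is *special* if its tail equals its password and all $\ell$ copies, each evaluated with input $s$, have label $1$.

**Lemma 4.1 (Leakage reduction).** *Suppose $G$ has leakage $\beta$. Any label that is a function of the noise and of the set of special rounds has leakage $2^{2-k}\beta$.*

The bound depends on neither $\ell$ nor the number of rounds. To learn anything about $s$, a questioner must find the passwords of two different heads that follow the same history.

### 4.2. A Relay with Four Regimes

Take $G=G_0$, $\ell=1$ and $R=2^{k-1}$ rounds. Set $Y=1$ if and only if some round is special.

The regimes are *idle* (regime $0$), *safe* (regime $1$), and two regimes that store a one-bit guess. A safe controller stays safe. On the silent first date of a round, an idle controller must guess $u_0$. After each correct guess, it guesses the next tail bit. A wrong guess makes it idle for the rest of the round. If all $k+1$ guesses are correct, it *wins* the round and becomes safe.

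**Lemma 4.2.** *This is a one-sided relay of width $4$, length $2^{k-1}(k+3)$, gap $1/16$ and leakage $2^{2-k}$.*

Wins and special rounds occur at the same rates under both inputs. The input determines only whether the controller can make them coincide.

### 4.3. Gap Restoration

Let $G$ be a two-sided relay with gap $\gamma$. Take $\ell\ge1/\gamma$ and $R=2^{\ell+k+1}$ rounds, with closing bits $\kappa_1,\dots,\kappa_R$. One final date reveals another fair bit $\kappa_{R+1}$. The label is the closing bit of the first special round, or $\kappa_{R+1}$ if no round is special.

The controller remembers its entry bit $i$ until it wins a round. Until then, it plays each round as follows.

1. On a silent date, it is placed in entry regime $i$ of the first copy of $G$.
2. It plays the copies legally, and each copy is followed by a silent date. If it exits a copy in regime $0$, it becomes idle for the rest of the round. Otherwise it enters the next copy in regime $i$ or, after the last copy, chooses its first guess.
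3. It guesses the tail bits one at a time, becoming idle after a wrong guess. If all guesses are correct, it wins and stores the closing bit of the round.

The controller exits with its stored bit, or with $\kappa_{R+1}$ if it never wins.

**Lemma 4.3.** *If $G$ has length $L$, width $w$ and leakage $\beta$, this is a two-sided relay with gap $1/4$, width $2w+4$, leakage $2^{2-k}\beta$ and length*
$$
2^{\ell+k+1}\big(\ell(L+1)+k+2\big)+1.
$$

Thus roughly doubling the number of regimes restores a constant gap without increasing the leakage.

## 5. Theoretical Results

In this section, we state the lower bounds. Throughout, we assume that
$$
T\ge1/\varepsilon\qquad\text{and}\qquad\lambda:=\log(1/\varepsilon)\ge\lambda_0,
$$
where $\lambda_0$ is a sufficiently large absolute constant.

### 5.1. Lower Bound with Four Regimes

**Theorem 5.1.** *For every $m\ge4$, we have $Q(m,T,\varepsilon)\ge2^{\lambda^2/25}$.*

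At fixed additive accuracy, Theorem 5.1 requires $T^{(\log T)/25}$ calls. Even distinguishing $J^*=0$ from $J^*\ge\sqrt T$ requires $T^{(\log T)/100}$ calls. The following remarks transfer the conclusion to other common formulations.

**Remark 5.1 (Bounded total payoff).** The hard instances have costs in $\{0,1\}$. Add a fifth, absorbing regime that is entered whenever a move would be charged, and award a terminal payoff of $1$ for avoiding it. By (2) in the appendix, the optimal value is either $1$ or at most $e^{-\varepsilon T}$. Fixed accuracy therefore requires $T^{\Omega(\log T)}$ calls under the normalization of [6] as well. Simulating a whole conditional path, as in [6], costs at most $T$ calls.

**Remark 5.2 (Classical switching costs).** One often requires $c_t$ to be a running cost plus a switching cost that vanishes on the diagonal and satisfies the triangle inequality. To obtain this form, use two banks of $m$ regimes on alternate dates, with running cost $1$ in the wrong bank. A switch from the previous bank to the current one costs $c_t$, and every other switch between distinct regimes costs $1$. The triangle inequality holds because any two successive switches at one date include a switch of cost $1$.

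Every original policy can be followed at the same cost. Conversely, forgetting the bank at most doubles the cost of a policy, since an original charge can be avoided only after paying the running cost on the preceding date. Theorem 5.1 thus holds in this form with eight regimes, up to a constant factor in $\varepsilon$.

**Remark 5.3 (Multistage linear programs).** The value $J^*$ is the minimum of $\mathbb E\sum_{t,i,j}c_t(X_t,i,j)\,y_t(i,j)$ over adapted nonnegative unit flows $y$ through the regimes, starting at $I_0$. Indeed, a policy gives the flow $y_t(i,j)=\mathbb P(I_{t-1}=i,I_t=j\mid X_0,\dots,X_t)$, and normalizing a flow gives a policy with the same cost. Theorem 5.1 therefore applies to multistage stochastic linear programs with sixteen variables per stage and deterministic constraints. Shapiro and Nemirovski [11] argued for the difficulty of multistage programs from the behavior of sample average approximation. The present bound applies to every algorithm.

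### 5.2. Dependence on the Number of Regimes

Alternating chaining with gap restoration gives a stronger bound when more regimes are available.

**Theorem 5.2.** *Let $r,j\ge1$ be integers with $2^{r+3}\le m$ and $6r\,4^j\le\lambda$. Then*
$$
\log Q(m,T,\varepsilon)\ \ge\ \frac{j^{\,r-1}\lambda^2}{100}.
$$

**Corollary 5.1.** *Write $Q=Q(m,T,1/T)$. The following hold as $T\to\infty$.*

1. *For fixed $m\ge16$,*
$$\log Q=\Omega_m\big((\log T)^2(\log\log T)^{\lfloor\log m\rfloor-4}\big).$$
2. *For $m=\lceil\log T\rceil$,*
$$\log Q\ge(\log T)^{(1-o(1))\log\log\log T}.$$
3. *For every integer $K\ge1$, there is $\delta>0$ such that, whenever $16\le m\le T^\delta$,*
$$\log Q\ge(m/32)^K(\log T)^2/100.$$

The second statement excludes quasi-polynomial algorithms for logarithmically many regimes. In particular, no algorithm has complexity $\exp(\mathrm{poly}(m,\log T))$.

### 5.3. Online Planning

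An online planner observes the actual trajectory and may call the simulator before each decision. It does not have to report a value.

**Theorem 5.3.** *Let $q_*$ be the lower bound on $Q$ in Theorem 5.1 or Theorem 5.2, under the corresponding conditions. For every planner making at most $q_*$ calls during an episode, there is an instance with $J^*=0$ on which it pays at least $\varepsilon T/2$ with probability at least $0.99-e^{-\varepsilon T/8}$.*

## 6. Discussion

This paper shows that a bounded number of controlled states does not make simulator-based planning polynomial in the horizon. The guarantee available for optimal stopping fails with four regimes, and the obstruction strengthens quickly as regimes are added.

We prove lower bounds only and do not claim that their exponents are optimal. The construction does not cover three regimes, because it must store a one-bit guess while keeping idle and safe controllers apart. It also does not cover multiple stopping with a single budget of exercise rights, where the controlled state is ordered. It would be interesting to characterize the patterns of permitted moves that allow polynomial planning.

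## Appendix A. Technical Proofs

We repeatedly use the following *replacement principle*. Suppose a procedure queries finitely many copies of a relay with leakage $\beta$. The copies have fixed inputs and independent tables, and copy $h$ receives $n_h$ queries. Replacing all copies by independent emulators leaves the law of the transcript unchanged, and
$$
\mathbb E[\text{number of emulators that read their input}]\le\beta\sum_h\mathbb E(n_h-1)_+.
$$
To see this, note that from the viewpoint of one copy, the procedure and all the other copies or emulators form a single randomized questioner. Replacing the copies one at a time therefore preserves the law. Applying Definition 3.3 to each emulator and summing gives the inequality.

### A.1. Proof of Lemma 3.1

If $i=s$, choosing $e=a$ gives $Z=Y$. If $i\ne s$, then $Z\oplus Y=e\oplus a\oplus u_0\oplus u_1$ is fair, because $e$ is chosen before $(u_0,u_1)$ is revealed. For the same reason, $Z$ and $Y$ are each fair.

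The emulator answers the first query $(u_0,u_1)$ with a fair bit $y$. If a second query arrives, it reads $s$, sets $a=y\oplus u_s$ using the first query, and answers exactly from then on. The transcript has the correct law, and $\mathbb P(n\ge2)\le\mathbb E(n-1)_+$. ∎

### A.2. Proof of Lemma 3.2

The claims about length and width are immediate. Fix all tables and condition on the history through the first relay. The table, input and entry regime of the second relay are then fixed, and the continuation of a legal policy is legal for it. Each condition of Definition 3.2 follows, with gap $\gamma_1\gamma_2$.

For leakage, index the copies of the second relay by the noise $\omega$ of the first. If copy $\omega$ receives $n_\omega$ of the $n$ queries, then $\sum_\omega(n_\omega-1)_+\le(n-1)_+$. Condition on the table of the first relay and apply the replacement principle to these copies. Whenever an emulator reads its input, supply it by querying the first relay at $\omega$. The number $n'$ of such queries satisfies $\mathbb En'\le\beta_2\,\mathbb E(n-1)_+$.

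The original questioner and these emulators together form a questioner for the first relay. Replace that relay by its emulator. The transcript law is unchanged, and $s$ is read with probability at most $\beta_1\mathbb En'\le\beta_1\beta_2\,\mathbb E(n-1)_+$. ∎

### A.3. Proof of Lemma 3.3

*The instances.* Identify each $\Sigma_t$ with a subset of the $m$ regimes. Play $M=\lfloor T/(L+2)\rfloor$ games, with no costs on the remaining dates. By (1), $\gamma M\ge\gamma T/(2(L+2))\ge\varepsilon T$. Each game has three parts:

1. A silent reset date, at which choosing regime $0$ is free and any other choice costs $1$.
2. The $L$ dates of the relay, at which legal moves are free and all other moves cost $1$.
3. A check date, at which the label $Y$ is revealed. The cost is $1$ if $(I_{t-1},Y)\in B$ and $0$ otherwise.

All games use the same input $s$. Each game has an independent table for every value of the noise in the preceding games. The state consists of all noise so far, together with the label at a check date. For fixed $s$ and tables, this is a finite Markov chain that the controller cannot influence. The state space and costs do not depend on $s$ or on the tables.

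*The optimal costs.* Fix the tables. If $s=0$, then $(0,s)\notin B$, and Definition 3.2 gives $J^*=0$.

Let $s=1$, fix any policy, and condition on the history before a game. Consider the policy that imitates it until its first charged move in parts 1 and 2, and makes only free moves in these parts from that date onward. This policy enters the relay in regime $0$ and is legal, so it ends in a mismatch with probability at least $\gamma$. On that event, the original policy has either made a charged move or is charged at the check date.

Every policy therefore pays in each game with conditional probability at least $\gamma$, and its total cost $C$ stochastically dominates a $\mathrm{Binomial}(M,\gamma)$ variable. Using the Chernoff bound for the last inequality,
$$
J^*\ge\varepsilon T,\qquad \mathbb P(C=0)\le e^{-\varepsilon T},\qquad \mathbb P(C<\varepsilon T/2)\le e^{-\varepsilon T/8}. \tag{2}
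$$

*Indistinguishability.* Now draw the tables at random. A simulator call at any state can be answered with fresh noise or with one query to one copy of the relay. Observing the actual trajectory adds at most one query to each copy. With $q$ calls, we therefore have $\sum_h(n_h-1)_+\le q$, whether or not the trajectory is observed.

Apply the replacement principle. With probability at least $1-\beta q$, no emulator reads $s$. When the same random coins are used, the executions for $s=0$ and $s=1$ agree until $s$ is read. The two transcript laws, including the algorithm's decisions, are thus within total variation distance $\beta q$.

A test that succeeds with probability $2/3$ under both inputs needs $\beta q\ge1/3$. For a planner, $C$ is a function of the transcript. On each fixed instance, the planner is a randomized policy, so (2) applies when $s=1$. Hence, when $s=0$,
$$
\mathbb P(C\ge\varepsilon T/2)\ge1-e^{-\varepsilon T/8}-\beta q
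$$
on average over the tables, and so for some choice of them. ∎

### A.4. Proof of Lemma 4.1

Let $N=2^k$. The emulator draws the passwords itself and processes each query round by round. For a given round, write $x$ for the preceding noise, $H$ for the head and $\tau$ for the tail.

The emulator first tests whether $\tau$ equals the password of $(x,H)$. If not, the round is not special. If so, it *opens* $(x,H)$ by querying the $\ell$ copies of $G$ along $H$. It stores all answers and never repeats a test or a query. This determines the special rounds, and hence the label, exactly. Finally, the copies of $G$ are replaced by independent emulators, and $s$ is read when one of them requests it.

Let $d_x$ be the number of heads opened after history $x$. These heads form a tree of depth $\ell$ with $d_x$ leaves. Its internal vertices are the queried copies of $G$, and the number of children of a vertex is the number of queries to that copy. In a nonempty tree, the sum of (children $-\,1$) over the internal vertices equals the number of leaves minus one. The replacement principle therefore gives
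$$
\mathbb P(s\text{ is read})\le\beta\,\mathbb E\sum_x(d_x-1)_+. \tag{3}
$$

Call a newly performed test $(x,H,\tau)$ *late* if an earlier query has the prefix $x$. The first query has no late test. Every other query has at most one, because after a new triple $(x,H,\tau)$ all subsequent round prefixes of that query are new. There are thus at most $(n-1)_+$ late tests. Moreover, every opening at $x$ after the first results from a successful late test. It remains to count those successes.

Number the tests of each password in order. The interaction uses the passwords only through equality tests. Conditional on the past, a password that has not been found is therefore uniform on its untested values. A test with number at most $N/2+1$ succeeds with conditional probability at most $2/N$. Late tests of this kind contribute at most $(2/N)\,\mathbb E(n-1)_+$ expected successes.

A password found at a later test has received at least $N/2$ late tests, since all its tests after the first are late. Each password is found at most once, so there are at most $(2/N)(n-1)_+$ such successes. Altogether,
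$$
\mathbb E\sum_x(d_x-1)_+\le\frac4N\,\mathbb E(n-1)_+.
$$
Combining this with (3) proves the lemma. ∎

### A.5. Proof of Lemma 4.2

Each round has $k+3$ dates, and the leakage follows from Lemmas 3.1 and 4.1.

A controller that enters safe stays safe and cannot end in a mismatch. Suppose it enters idle and $s=0$. In each round it guesses $u_0=1\oplus a$, where $a$ is the table of the current copy of $G_0$, and then guesses the password. This is possible because the password is determined before the tail begins. The controller wins the first special round, if there is one, so $Y=1$ implies $Z=1$.

Now suppose it enters idle and $s=1$. Put $\rho=2^{-k-1}$, so that $\rho R=1/4$. Conditional on the past, a round is special with probability $\rho$ and is won with probability at most $\rho$. For both to occur, $u_0$ must equal the guess, $u_1$ must equal $1\oplus a$, and the tail must equal the password. This has probability at most $\rho/2$.

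Let $E_t$ be the event that round $t$ is the first special round and that no round is won. Conditioning successively on the rounds before $t$, on round $t$ and on the later rounds gives
$$
\mathbb P(E_t)\ge\big(1-2\rho(t-1)\big)\,\frac\rho2\,\big(1-\rho(R-t)\big)\ge\frac\rho2\,(1-2\rho R)=\frac\rho4.
$$
The events $E_t$ are disjoint, and each implies $(Z,Y)=(0,1)$. Their total probability is at least $R\rho/4=1/16$. ∎

### A.6. Proof of Lemma 4.3

The length follows by counting dates, and the leakage follows from Lemma 4.1. There are at most $2w$ active regimes, each storing $i$ together with a regime of $G$ or a guess. Two idle regimes store $i$, and two further regimes store a closing bit. The width is therefore $2w+4$.

Let $\sigma$ be the first special round and $\sigma'$ the round won, each set to $R+1$ if there is none. Then $Y=\kappa_\sigma$ and $Z=\kappa_{\sigma'}$. The events $\{\sigma=t\}$ and $\{\sigma'=t\}$ are determined before $\kappa_t$ is revealed, so $Y$ and $Z$ are fair.

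If $i=s$, the controller can match the label of every copy that it plays and then guess the password. This gives $\sigma'=\sigma$ and $Z=Y$.

Let $i\ne s$, and put $\rho=2^{-\ell-k}$, so that $\rho R=2$. Condition on a history in which no earlier round was special or won. Since the labels and exits of $G$ are conditionally fair, the next round is special with probability $\rho$ and is won with probability $\rho$.

In each copy that is played, the exit and the label are fair bits that differ with conditional probability at least $\gamma$. They both equal $1$ with probability at most $(1-\gamma)/2$. The probability $b$ that the round is both special and won therefore satisfies
$$
b\le\rho(1-\gamma)^\ell\le\rho/2.
$$
Given that at least one of the two events occurs, exactly one occurs with probability $2(\rho-b)/(2\rho-b)\ge2/3$. Summing over rounds,
$$
\mathbb P(\sigma\ne\sigma')\ge\tfrac23\,\mathbb P(\min\{\sigma,\sigma'\}\le R)\ge\tfrac23(1-e^{-2})\ge\tfrac12.
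$$
The event $\{\sigma\ne\sigma',\ \max\{\sigma,\sigma'\}=t\}$ and the earlier of the two closing bits are determined before $\kappa_t$ is revealed. Hence $\mathbb P(Z\ne Y)=\frac12\mathbb P(\sigma\ne\sigma')\ge\frac14$. ∎

### A.7. Proof of Theorem 5.1

Take $k=\lfloor\lambda/2\rfloor$, and chain $D=\lfloor\lambda/10\rfloor$ copies of the relay in Lemma 4.2. The result has width four and
$$
L=D\,2^{k-1}(k+3),\qquad\gamma=16^{-D},\qquad\log(1/\beta)=D(k-2).
$$
For $\lambda\ge\lambda_0$,
$$
\frac{2(L+2)}\gamma\le2D(k+3)\,2^{9\lambda/10}\le2^\lambda,
\qquad
\log(1/\beta)\ge\frac{\lambda^2}{25}+7.
$$
Thus (1) holds, and Lemma 3.3 gives the claim. ∎

### A.8. Proof of Theorem 5.2

Let $D=\lfloor\lambda/8\rfloor$. Obtain $G_1$ by applying Lemma 4.3 to $G_0$ with $\ell=2$ and $k=D$. Given $G_h$, chain $j$ copies of it, which gives gap $4^{-j}$. Obtain $G_{h+1}$ by applying Lemma 4.3 to this chain with $\ell=4^j$ and $k=2$.

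For $h\ge1$, the relay $G_h$ has gap $1/4$. The widths satisfy $w_0=4$ and $w_{h+1}=2w_h+4$, so $w_r=2^{r+3}-4\le m$. The leakages satisfy $\beta_1=2^{2-D}$ and $\beta_{h+1}=\beta_h^{\,j}$.

The lengths satisfy $L_1\le2^{D+3}(D+9)$ and, with $\ell=4^j$,
$$
L_{h+1}=2^{\ell+3}\big(\ell(jL_h+1)+4\big)+1\le2^{\ell+4}\ell jL_h\le2^{3\ell}L_h.
$$
The last step uses $16\ell j\le16\ell^2\le4^\ell$ for $\ell\ge4$. Since $6r4^j\le\lambda$, it follows that $L_r\le2^{\lambda/2}L_1$.

Finally, chain $D$ copies of $G_r$. The result has $L=DL_r$ and $\gamma=4^{-D}$. For $\lambda\ge\lambda_0$,
$$
\frac{2(L+2)}\gamma\le32D(D+9)\,2^{7\lambda/8}\le2^\lambda
$$
and
$$
\log(1/\beta)=D(D-2)\,j^{\,r-1}\ge\frac{j^{\,r-1}\lambda^2}{100}+7.
$$
Lemma 3.3 completes the proof. ∎

### A.9. Proof of Corollary 5.1

Apply Theorem 5.2 with $\lambda=\log T$ and $r=\lfloor\log m\rfloor-3$.

For the first two statements, take $j=\lfloor\log_4(\lambda/(6r))\rfloor=(\frac12-o(1))\log\lambda$. The first statement follows directly. For the second, $r=(1-o(1))\log\lambda$, so $j^{\,r-1}=\lambda^{(1-o(1))\log\log\lambda}$.

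For the third, take $j=2^K$ and $\delta=1/(6\cdot4^j)$. Then $m\le T^\delta$ implies $6r4^j\le\lambda$, and $j^{\,r-1}=2^{K(r-1)}\ge(m/32)^K$. ∎

### A.10. Proof of Theorem 5.3

The relays in Sections A.7 and A.8 satisfy (1) and $\beta q_*\le2^{-7}<0.01$. The claim is therefore the second part of Lemma 3.3. ∎
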